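# Exact and Near-exact Competitive Ratios for Two-layer Multi-item Order Fulfillment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with scarce stock at front distribution centers (FDCs) and unlimited stock at a regional distribution center (RDC) must decide, order by order, where to ship from. Chen, Chen, Chen and Zhou (2026) bound the best competitive ratio for this problem and leave multiplicative gaps of 1.123, 19.828 and 6.473 in three settings. We study how far their guarantees can be improved. With one FDC and time-invariant costs, a new lower bound shows that their randomized policy is exactly optimal, and we also find the exact deterministic ratio. With one FDC and time-varying costs, the best deterministic ratio equals, for all parameters, the value of a one-period problem with a single shadow price. We solve this problem in closed form on a broad range. We determine the randomized ratio to within an additive 1 when variable costs are widely spread, and to within a factor $\sqrt2$ plus $3/2$ always. For any number of FDCs, our bounds agree asymptotically to within 1.2% when the RDC fixed cost is the dominant source of loss.

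## 1. Introduction

Online retailers keep small stocks in FDCs near their customers and back them up with an RDC. Each center used for an order charges a fixed cost and a cost per unit. A unit shipped locally today may be the one that a later order needs to avoid the RDC, so a good decision depends on demand that has not yet arrived.

Chen, Chen, Chen and Zhou (2026), cited below as CCCZ, analyze this trade-off against an adversary. One of their gated greedy policies is exactly optimal for two or more FDCs under time-invariant costs. Their other three settings have gaps, and these matter at ordinary parameter values. For one FDC with the time-varying costs of their experiments, their theorems place the best ratio between 1 and 4.52. We show that the best deterministic ratio there is exactly $(\sqrt{2985}-13)/16\approx2.602$, and that a randomized policy achieves 2.44.

### 1.1 Overview of the Model

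**Model.** There are $K$ FDCs with fixed costs $f_1,\dots,f_K$ and one RDC with fixed cost $f_0$. Variable costs either vary over time within $[a,b]$, or are time-invariant and unrestricted. We write $f=\min_{k\ge1}f_k$, $F=\sum_{k\ge1}f_k$, $w=f_0/f_1$ and $\varphi=(1+\sqrt5)/2$.

**Competitive Analysis.** Under time-varying costs, $\mathfrak R^*$ and $\mathfrak R^{\det}$ denote the best ratios of randomized and deterministic policies. The subscript "inv" marks their time-invariant counterparts.

### 1.2 Our Contributions

Table 1 uses the quantities
$$\Psi=\max_{d\in\{2,3,\dots\}}\frac{f_0}{\frac d{d-1}f+\sqrt{2d\,af_0}},\qquad \Xi=\max\Big\{\frac ba,\frac{F+b}{f+a}\Big\},$$
$$\Phi=\max\Big\{\frac12\sqrt{\frac ba},\ \frac{f_0+b}{f_1+2\sqrt{a(f_0+b)}}\Big\}.$$

**Table 1. Summary of Results**

| FDCs | Costs | Gap in CCCZ | This paper |
|---|---|---|---|
| Any $K$ | Varying | 6.473 for $K\ge2$ | $\Psi\le\mathfrak R^*\le1.012\,\Psi+\Xi$ (Section 3) |
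| $K=1$ | Varying | 19.828 | $\Phi\le\mathfrak R^*\le\Phi+1$ if $b^2\ge a(f_0+b)$ (Theorems 3, 4) |
| $K=1$ | Varying | 19.828 | $\mathfrak R^{\det}$ characterized exactly (Theorems 5, 6) |
| $K=1$ | Invariant | 1.123 | $\mathfrak R^*_{\rm inv}$ exact, and $\mathfrak R^{\det}_{\rm inv}=\max\{\varphi,1+w\}$ (Theorem 7) |

**Exact Ratios.** Theorem 7 settles the last open time-invariant case. Theorem 5 shows that, with one FDC and time-varying costs, a deterministic policy gains nothing from history or from stock-dependent prices. An optimal policy needs only one constant price and the list of requested units that are out of stock.

**Lower Bounds with Many Stages.** The lower bounds of CCCZ compare two instances with a common first order. Theorems 2 and 7 instead make the policy face many ambiguous orders. In Theorem 2 the best number of levels grows like $(f^2/(af_0))^{1/3}$.

**Improvement upon Existing Work.** For one FDC and all time-varying parameters, our randomized policy has ratio at most $\sqrt2\,\mathfrak R^*+3/2$. For time-invariant costs, we lower the deterministic guarantee $\max\{2,1+w\}$ to its optimal value. For several FDCs our bounds are nearly tight only when $\Xi$ is small relative to $\Psi$.

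### 1.3 Literature Review

**Multi-item fulfillment.** Jasin and Sinha (2015), Ma (2023) and Amil et al. (2025) assume a known demand distribution. Zhao et al. (2025) analyze the myopic policy against an adversary with one FDC, and Ling et al. (2026) study fulfillment with replenishment. The closest work is CCCZ. Our single-FDC policies adapt their gates and adjusted priorities. Theorem 4 retunes their two-instance constructions, and the first order in the proof of Theorem 7 uses their device for forcing depletion.

**Online packing and repeated games.** Blum et al. (2001) and Alon et al. (2005) minimize rejections in admission control, but allow preemption. Hiding a clique among harmless requests is a familiar idea from online independent set (Bartal et al. 1996, Halldórsson et al. 2002). Making one random choice for the whole input follows Awerbuch et al. (1994). Theorem 5 is close in spirit to approachability (Blackwell 1956) and to positional strategies in mean-payoff games (Ehrenfeucht and Mycielski 1979), although its proof uses neither.

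## 2. Model Description

Each FDC starts with an integer stock of each item and is never replenished. The RDC, indexed by 0, never runs out. Order $t$ requests $S_t^i$ units of item $i$ and has size $s_t=\sum_iS_t^i\ge1$. The policy sees the order and the current variable costs $c_{k,t}^i$, and then ships whole units irrevocably. It pays $f_k\ge0$ for each center $k$ used, plus $c_{k,t}^i$ per unit. It knows neither the future orders nor their number.

**Assumption 1 (time-varying costs).** All variable costs lie in a known interval $[a,b]$ with $a>0$, and $f_0>0$.

**Assumption 2 (time-invariant costs).** The variable costs are known constants $c_k^i\ge0$, and $f>0$.

Assumption 1 applies everywhere except in Section 4.3.

**Competitive Ratio.** A policy is $R$-competitive if $\mathbb E[\mathrm{ALG}]\le R\cdot\mathrm{OPT}$ on every instance, where OPT is the cost of an optimal clairvoyant planner. Such a policy also satisfies $\mathbb E[\mathrm{ALG}]\le R\,\mathbb E[\mathrm{OPT}]$ on any random instance drawn independently of its coins. Our randomized lower bounds use this form of Yao's principle.

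## 3. Upper and Lower Bounds for Multi-FDC Networks

### 3.1 Overview of Intuitions

When $f_0$ dominates the other costs, a policy in effect accepts or rejects each order and pays $f_0$ per rejection. To be $R$-competitive, it must accept a first order of size $s$ with probability at least about $1-R(f+as)/f_0$. Orders that compete for one unit must be accepted on disjoint events. The adversary therefore hides pairwise conflicting orders among harmless ones, until the required probabilities sum to more than one. Our policy answers by packing its acceptance events into $[0,1]$ and lowering the probability for orders whose units were contested before.

### 3.2 Time-varying Variable Costs

Let $\gamma_d=\frac2{d-1}\sum_{m=1}^{d-1}\sqrt m$, and define
$$\bar\Psi=\max_{d\ge2}\frac{f_0}{\frac d{d-1}f+\gamma_d\sqrt{af_0}},\qquad \xi(s,v)=\Big(1-\frac{\bar\Psi\,(f+as+v)}{f_0}\Big)^+.$$

> **Algorithm 1 (First-Fit Reservation).** Give each unit of initial FDC stock the price 0. Draw $Z$ uniformly from $[0,1]$, once. For each order $t$:
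> 1. If the order exceeds the total initial FDC stock of some item, send it to the RDC and skip the remaining steps.
> 2. For each item $i$, select its $S_t^i$ lowest-priced units, whether or not they have already been shipped. Call this bundle $B_t$ and its total price $v_t$.
> 3. Let $E_t$ be the leftmost subset of $[0,\infty)$ of length $\xi(s_t,v_t)$ that avoids every earlier $E_{t'}$ with $B_{t'}\cap B_t\ne\emptyset$.
> 4. Raise the price of each unit of $B_t$ by $f_0/s_t$.
> 5. Ship $B_t$ if $Z\in E_t$. Otherwise send the order to the RDC.

Steps 1–4 do not depend on $Z$. By Step 3, no unit is shipped twice.

**Theorem 1.** *If $f\le f_0$, Algorithm 1 is $(\bar\Psi+\Xi)$-competitive. For all parameters, $\mathfrak R^*\le\bar\Psi+\Xi$.*

*Proof.* If $f>f_0$, using only the RDC is $(b/a)$-competitive, so assume $f\le f_0$. Let $A$ be the set of periods in which the planner avoids the RDC. Step 1 skips none of them. We prove the following claims after the theorem.

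**Claim 1.** *Every $E_t$ lies in $[0,1]$.*

**Claim 2.** $\sum_{t\in A}v_t\le\sum_{t\notin A}f_0$.

The planner's cost $\mathrm{OPT}_t$ in period $t$ is at least $f+as_t$, so $F+bs_t\le\Xi\,\mathrm{OPT}_t$. For $t\notin A$ we also have $f_0+bs_t\le\Xi\,\mathrm{OPT}_t$, so the policy pays at most $\Xi\,\mathrm{OPT}_t$. For $t\in A$, Claim 1 bounds its expected cost by
$$F+bs_t+f_0\big(1-\xi(s_t,v_t)\big)\le(\Xi+\bar\Psi)\,\mathrm{OPT}_t+\bar\Psi v_t.$$
Sum over $t$ and apply Claim 2, noting that $f_0\le\mathrm{OPT}_t$ for $t\notin A$. ∎

*Proof of Claim 1.* Give a finite list of positive numbers $(\sigma_1,\dots,\sigma_d)$ the *load* $\sum_jf_0/\sigma_j$ and the *height* $\sum_j\xi(\sigma_j,\sum_{l<j}f_0/\sigma_l)$. Let $\Gamma(v)$ be the supremum of the heights of lists with load at most $v$, including the empty list. Then $\Gamma$ is nondecreasing. Appending an entry gives
$$\Gamma(v)+\xi(s,v)\le\Gamma(v+f_0/s).\tag{1}$$

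We first show that $\Gamma\le1$. Deleting the entries that contribute zero cannot lower the height, so assume that all $d$ contributions are positive. The case $d\le1$ is immediate. For $d\ge2$, the AM–GM inequality bounds the height by
$$d-\frac{\bar\Psi}{f_0}\Big(df+\sum_{j=1}^d\Big(a\sigma_j+\frac{(d-j)f_0}{\sigma_j}\Big)\Big)\le d-\frac{\bar\Psi}{f_0}\Big(df+(d-1)\gamma_d\sqrt{af_0}\Big)\le1.$$

Now put $\tau_t=v_t+f_0/s_t$. We show by induction on $t$ that $E_t\subseteq[0,\Gamma(\tau_t)]$. List the earlier periods whose bundles meet $B_t$ as $t_1,\dots,t_k$, in nondecreasing order of $\tau$. Let $L_j=\sum_{l\le j}f_0/s_{t_l}$. Each of these periods raised the price of a unit of $B_t$, so $L_k\le v_t$.

A second induction, on $j$, shows that $E_{t_1}\cup\dots\cup E_{t_j}$ has length at most $\Gamma(L_j)$.

- If $\tau_{t_j}\le L_j$, all $j$ sets lie in $[0,\Gamma(L_j)]$ by the first induction hypothesis.
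- Otherwise $v_{t_j}>L_{j-1}$, so $E_{t_j}$ has length at most $\xi(s_{t_j},L_{j-1})$, and (1) completes the step.

Thus $E_t$ must avoid a set of length at most $\Gamma(v_t)$. It therefore lies in $[0,\Gamma(v_t)+\xi(s_t,v_t)]$, and (1) finishes the proof. ∎

*Proof of Claim 2.* Write $A=\{t_1<\dots<t_k\}$ and fix an item $i$. Its total initial FDC stock is at least $\sum_jS^i_{t_j}$. Hence, for $j=k,\dots,1$, we can choose a set $G_j$ of $S^i_{t_j}$ units of item $i$ that avoids $B_{t_1},\dots,B_{t_{j-1}}$ and $G_{j+1},\dots,G_k$.

When order $t_j$ arrives, the price of $G_j$ comes entirely from periods outside $A$. By Step 2, it is at least the price of the item-$i$ part of $B_{t_j}$. The sets $G_j$ are disjoint, and each period adds at most $f_0$ to the total price. Summing over $j$ and $i$ proves the claim. ∎

**Lower Bound.** The construction needs only one stocked FDC, binary orders and constant variable costs.

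**Theorem 2.** *For every $K\ge1$, $\mathfrak R^*\ge\Psi$.*

*Proof.* Fix $d\ge2$ and $N\ge1$, and set every variable cost to $a$. Orders arrive in $d$ successive levels of $N$ orders each. Create one item for each pair of orders in different levels. An FDC with fixed cost $f$ holds one unit of each item, and the other FDCs are empty.

Mark one order in each level, uniformly and independently. Each order requests the items it shares with all orders of later levels, and those it shares with the marked orders of earlier levels. The total demand is $V=N(N+1)d(d-1)/2$.

Any two marked orders request a common item, so at most one marked order avoids the RDC. The input through level $j$ is independent of the mark in level $j$. Hence the expected number of orders that avoid the RDC is $N$ times the expected number of marked orders that do, and is at most $N$. Therefore
$$\mathbb E[\mathrm{ALG}]\ge(d-1)Nf_0+aV.$$

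The planner can send the marked orders of levels $1,\dots,d-1$ to the RDC. The remaining orders are pairwise disjoint, so $\mathrm{OPT}\le(d-1)f_0+dNf+aV$.

Put $\kappa=ad/2$, $\nu=\sqrt{f_0/\kappa}$ and $N=\lceil\nu\rceil$. Dividing both bounds by $(d-1)N$ gives
$$\mathfrak R^*\ge\frac{f_0+\kappa(N+1)}{\frac d{d-1}f+f_0/N+\kappa(N+1)}\ge\frac{f_0+\kappa\nu}{\frac d{d-1}f+2\kappa\nu+2\kappa}\ge\frac{f_0}{\frac d{d-1}f+2\kappa\nu}.$$
The last step holds because the final fraction is at most $\nu/2$. Finally, $2\kappa\nu=\sqrt{2d\,af_0}$. ∎

The next proposition compares the two bounds and is proved in Section EC.1.

**Proposition 1.** *We have $\Psi\le\bar\Psi\le1.012\,\Psi$. If $f\le2(\sqrt2-1)\sqrt{af_0}$, then $\bar\Psi=\Psi$.*

## 4. Refinements for a Single FDC

Let $K=1$. We view an order as a set $U$ of requested units, where unit $u$ has variable costs $c_0(u)$ and $c_1(u)$. A function of units is extended to sets by summation. Shipping $X\subseteq U$ from the FDC and the rest from the RDC costs
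$$C(X)=f_1\mathbb I(X\ne\emptyset)+c_1(X)+f_0\mathbb I(X\ne U)+c_0(U\setminus X).$$
If the policy holds $I$ units of an item and the planner holds $I^*$, we call $(I^*-I)^+$ the *deficit* of that item.

**Lemma 1.** *If the policy ships $x$ units of an item from the FDC and the planner ships $y$, the deficit increases by at most $(x-y)^+-(y-I)^+$.*

*Proof.* The case $y\le I$ is immediate. If $y>I$, the new deficit is at most $I^*-y=(I^*-I)-(y-I)$. ∎

### 4.1 Time-varying Variable Costs: Randomized Policies

Put $h=f_0+b$ and $z^*=(1-\Phi f_1/f_0)^+$.

> **Algorithm 2 (Random Markup).** Draw $Z$ uniformly from $(0,1]$, once. Set $\alpha=1+\Phi/Z$ and $\chi=\mathbb I(Z>z^*)$. For each order $U$:
> 1. If $\sum_u(\alpha c_1(u)-c_0(u))^+\le f_0$, let $W=U$. Otherwise let $W=\{u:\alpha c_1(u)\le c_0(u)\}$.
> 2. If $C(W)+\chi f_0>C(\emptyset)$, use only the RDC. Otherwise ship as much of $W$ from the FDC as stock permits, and the rest from the RDC.

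**Theorem 3.** *Algorithm 2 is $(\Phi+1)$-competitive.*

*Proof.* **Step I: charging stockouts.** Let $Y_t$ be the set that the planner ships from the FDC. Say that a unit *fails* if Step 2 tries to ship it from the FDC and finds no stock. For each item, the attempted units that belong to the sets $Y_t$ number at most the initial stock. Hence there are at most $\sum_t|W_t\setminus Y_t|$ failures.

An order with $m\ge1$ failures costs at most $C(W)+f_0+mb$. With $\lambda(Z)=b+(1-\chi)f_0$, this gives
$$\mathrm{ALG}\le\sum_t\Big[\min\{C(W_t)+\chi f_0,\ C(\emptyset)\}+\lambda(Z)\,|W_t\setminus Y_t|\Big].\tag{2}$$
We fix an order and bound the expectation of its bracket by $(\Phi+1)C(Y)$.

**Step II: spreading $f_0$ over the units.** Let $\bar\alpha$ solve $\sum_u(\bar\alpha c_1(u)-c_0(u))^+=f_0$, and put $\tilde c(u)=\max\{c_0(u),\bar\alpha c_1(u)\}$. Then $W=\{u:\alpha c_1(u)\le\tilde c(u)\}$. For every $X$,
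$$\tilde c(U\setminus X)\le f_0\mathbb I(X\ne U)+c_0(U\setminus X).$$
Equality holds for $X=W$, because $\tilde c=c_0$ on $W$ whenever $W\ne U$. Set $\kappa(u)=c_1(u)$ on $W$ and $\kappa(u)=\tilde c(u)$ elsewhere. Then $C(W)\le f_1+\kappa(U)$ and $\kappa\le\tilde c$.

**Step III: bounds for one unit.** Let $g=(\tilde c(u)-c_1(u))^+$ and $z=\Phi c_1(u)/g\in(0,\infty]$. Then $u\in W$ exactly when $Z\ge z$, so
$$\mathbb E\,\kappa(u)\le c_1(u)+g\min\{z,1\}\le(\Phi+1)c_1(u).$$
If $z\le1$, we also have
$$\mathbb E[\lambda(Z)\mathbb I(u\in W)]=\max\{b(1-z),\ h(1-z)-\Phi f_1\}\le\frac{\Phi^2a}z\le\Phi\,\tilde c(u).$$
The first inequality follows from $bz+\Phi^2a/z\ge2\Phi\sqrt{ab}\ge b$ and $hz+\Phi^2a/z\ge2\Phi\sqrt{ah}\ge h-\Phi f_1$. If $z>1$, this expectation is zero.

**Step IV: summing.** If $Y=\emptyset$, the expected bracket in (2) is at most $C(\emptyset)+\Phi\,\tilde c(U)=(\Phi+1)C(\emptyset)$. Otherwise, since $\mathbb E[\chi]f_0\le\Phi f_1$, it is at most
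$$(\Phi+1)\big(f_1+c_1(Y)+\tilde c(U\setminus Y)\big)\le(\Phi+1)C(Y).\qquad∎$$

**Lower Bound.**

**Theorem 4.** *We always have $\mathfrak R^*\ge\frac12\sqrt{b/a}$. If $b^2\ge a(f_0+b)$, then $\mathfrak R^*\ge\Phi$.*

*Proof.* Suppose first that $b^2\ge ah$. The FDC holds $N$ units of one item. The first order requests $N$ units at $(c_0,c_1)=(\sqrt{ah},a)$. With probability $\pi=\sqrt{a/h}$, it is followed by $N$ single-unit orders at $(b,a)$.

A policy that ships $x$ units of the first order from the FDC has expected cost at least $(N-x)\sqrt{ah}+\pi xh=N\sqrt{ah}$. The planner saves its stock exactly when the later orders occur, so $\mathbb E[\mathrm{OPT}]\le f_0+f_1+N(2a+\pi f_1)$. Letting $N\to\infty$ gives $\mathfrak R^*\ge h/(f_1+2\sqrt{ah})$.

For the unconditional bound, replace $h$ by $b$ and merge the later orders into one. The two estimates become $N\sqrt{ab}$ and $f_0+f_1+2Na$. ∎

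**Proposition 2.** *For all parameters, $\Phi+1\le\sqrt2\,\mathfrak R^*+3/2$.*

*Proof.* By Theorem 4, only the second term of $\Phi$ with $b<\sqrt{ah}$ needs attention. That term is then at most $f_0/(f_1+2\sqrt{af_0})+1/2$. Theorem 2 with $d=4$ bounds the fraction by $\sqrt2\,\mathfrak R^*$. ∎

### 4.2 Time-varying Variable Costs: Deterministic Policies

A *test* is an order $U$ together with a subset $M$ of out-of-stock units. For $R\ge1$ and $\lambda\ge0$, call $(R,\lambda)$ *admissible* if every test has a response $X\subseteq U\setminus M$ such that
$$C(X)+\lambda|X\setminus Y|-\lambda|Y\cap M|\le R\,C(Y)\qquad\text{for all }Y\subseteq U.\tag{3}$$

**Theorem 5.** *For all parameters,*
$$\mathfrak R^{\det}=\min\{R:(R,\lambda)\text{ is admissible for some }\lambda\}.$$
*The optimum is attained by a policy that uses only the current order and its out-of-stock units.*

*Proof.* **Step I: an admissible pair gives a policy.** For an item with demand $S$ and stock $I$, put $(S-I)^+$ of its units in $M$. Ship a set $X$ that satisfies (3).

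Units of one item are interchangeable. We may therefore represent the planner's shipment by a set $Y$ that, within each item, uses units of $X$ first and units of $M$ last. In the notation of Lemma 1, the item then contributes $(x-y)^+$ to $|X\setminus Y|$ and $(y-I)^+$ to $|Y\cap M|$.

By (3) and Lemma 1, the policy's cost plus $\lambda$ times the change in total deficit is at most $R\,C(Y)$. The total deficit starts at zero and is never negative, so the policy is $R$-competitive.

**Step II: a policy gives a price.** Suppose that a deterministic $R$-competitive policy exists. Consider a game with $N+m$ items. The planner holds one unit of each, while the policy holds one unit of each of the first $N$ only. Define
$$V(N,m)=\inf_{\text{deterministic policies}}\ \sup_{\text{finite order sequences}}(\mathrm{ALG}-R\cdot\mathrm{OPT}).$$
The empty sequence gives $V\ge0$. We also have $V(N,m)\le m(f_0+b)$: run the $R$-competitive policy as if it held every unit, and redirect the missing units to the RDC.

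The adversary can play two games one after the other on disjoint sets of items, so
$$V(N+N',m+m')\ge V(N,m)+V(N',m').$$
In particular, $V$ is nondecreasing in $N$, and $V(m)=\lim_NV(N,m)$ is finite and superadditive. By Fekete's lemma, $V(m)/m$ converges to some $\lambda\in[0,f_0+b]$. Put $e(m)=V(m)-\lambda m$, so that $e(m)=o(m)$.

**Step III: this price is admissible.** Suppose that some test $(U,M)$ of size $s$ has no valid response. There are finitely many responses, so for some $\delta>0$ each of them violates (3) by at least $\delta$.

In the game $(N+s,m)$ with $m\ge s$, present this test on distinct items. Take $M$ from the items the policy lacks, and $U\setminus M$ from the items it holds. After the policy chooses $X$, let the planner ship a violating set $Y$. With $\Delta=|X\setminus Y|-|Y\cap M|$, we have $C(X)-R\,C(Y)\ge\delta-\lambda\Delta$.

At least $N$ items are still held by both sides, and $m+\Delta$ are held by the planner alone. Continuing on these items and letting $N\to\infty$ gives
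$$e(m)\ge\delta+\min_{|\Delta|\le s}e(m+\Delta).$$
Applying this $k$ times from $m=ks$ yields $e(ks)\ge k\delta+\min_{0\le m\le2ks}e(m)$. This contradicts $e(m)=o(m)$.

Finally, the admissible pairs form a closed set, and Step II keeps $\lambda$ bounded. Hence the minimum is attained. ∎

We next evaluate this minimum. Let $R_\circ$ be the least $R\ge1$ such that
$$(R^2-1)a\ge b-Ra,\tag{4}$$
$$(R^2-1)a\ge f_0+b+\min\{f_1+sa,\ sb\}-R\big(f_1+(s+1)a\big)\quad\text{for }s=0,1,2,\dots\tag{5}$$
In (5), only $s=0$ and, if $b>a$, the integers adjacent to $f_1/(b-a)$ matter. Thus $R_\circ$ is the largest root of at most four quadratics.

**Theorem 6.** *We have $\min\{R_\circ,b/a\}\le\mathfrak R^{\det}\le\max\{R_\circ,\varphi\}$. In particular, $\mathfrak R^{\det}=R_\circ$ whenever $\varphi\le R_\circ\le b/a$.*

**Proposition 3.** *Let $D=f_0/(f_1+\sqrt{af_0})$. If $R_\circ>b/a$, then*
$$\max\{b/a,\ D-2\}\le\mathfrak R^{\det}\le\max\{b/a,\ D+3\}.$$

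The proofs are in Sections EC.2 and EC.3, and the policies they construct take linear time per order.

The experiments of CCCZ use $(f_0,f_1,a,b)=(50,5,8,30)$. There the binding constraint is (5) with $s=0$, namely $8R^2+13R\ge88$. This gives the value 2.602 quoted in the introduction.

### 4.3 Time-invariant Variable Costs

**Theorem 7.** *Under Assumption 2 with $K=1$, we have $\mathfrak R^{\det}_{\rm inv}=\max\{\varphi,1+w\}$ and*
$$\mathfrak R^*_{\rm inv}=\begin{cases}1+\dfrac1{1-w+2\sqrt{1-w}},&w<\varphi-1,\\[2mm]1+w,&w\ge\varphi-1.\end{cases}$$

CCCZ proved the randomized upper bound and the lower bound $\max\{1+w,5/4\}$ (their Theorems 8 and 9). The matching randomized lower bound and the golden-ratio bounds are new. We prove all parts, since they share one argument.

*Proof.* Scale costs so that $f_1=1$ and $f_0=w$. When $w<\varphi-1$, write $y=\sqrt{1-w}$.

**Upper bounds.** Let $\delta_i=(c_0^i-c_1^i)^+$. The greedy plan ships $\min\{S^i,I^i\}$ units from the FDC for each item with $\delta_i>0$. Let $q$ and $q^*$ be the $\delta$-weighted FDC shipments of the greedy plan and of the planner. Put $P=\sum_ic_0^iS^i\ge\max\{q,q^*\}$ and $\sigma=w+q$. The policy uses only the RDC with a probability $p$ that depends on $\sigma$, and otherwise follows the greedy plan.

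Add the change in the $\delta$-weighted total deficit to the cost of each order. By Lemma 1, this amortized cost is at most $1+w+P-q^*$ for the greedy plan. For the RDC-only plan it is at most $w+P+\min\{0,q-q^*\}$.

If the planner uses only the RDC, then $q^*=0$ and it pays $w+P\ge\sigma$. Otherwise it pays at least $1+P-q^*$. So for $R\ge1$, the policy is $R$-competitive provided that
$$1-p\le(R-1)\sigma\qquad\text{and}\qquad p\sigma+(1-p)(1+w)\le R.\tag{6}$$
The deterministic choice $p=\mathbb I(\sigma\le\varphi)$ satisfies (6) with $R=\max\{\varphi,1+w\}$.

For $w<\varphi-1$, take $R=1+1/(y^2+2y)$ and $1-p=\min\{1,(R-1)\sigma\}$. Expansion gives the identity
$$R-\sigma-(R-1)\sigma(1+w-\sigma)=(R-1)(\sigma-1-y)^2.$$
This proves (6) when $p>0$. Evaluated at $\sigma=1+w$, it gives $R\ge1+w$, which covers $p=0$.

**Lower bounds.** Consider an $R$-competitive policy. There are $N$ *tokens* with RDC unit cost $\varepsilon$ and $N$ *goods* with RDC unit cost $r\ge1$. The FDC holds one unit of each, at variable cost zero. Put $\sigma=w+r$. The input has three stages.

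1. One order requests all tokens.
2. For $j=1,\dots,N$, one order requests token $j$ and good $j$.
3. One order requests the goods in a set $J$, unless $J$ is empty.

The input could end after stage 1 with $\mathrm{OPT}\le1$. So the policy keeps at most $R/\varepsilon$ tokens in expectation.

Suppose that token $j$ is gone. If the policy takes good $j$ from the RDC in stage 2, it pays at least $\sigma$. Otherwise it pays at least $1+w$, and a further $r$ in stage 3 if $j\in J$.

The planner can use the RDC for stage 1 and for the stage-2 orders with $j\in J$, and the FDC for everything else. Hence
$$\mathrm{OPT}\le1+w+2N\varepsilon+(N-|J|)+\sigma|J|.$$

For a randomized policy, put each $j$ in $J$ independently with probability $\pi=1-1/r$. Both options then cost at least $\sigma$ in expectation. Letting $N\to\infty$ and then $\varepsilon\to0$ gives
$$R\ge\frac{\sigma}{1+\pi(\sigma-1)}.$$
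The choice $r=1$ yields $1+w$. If $w<\varphi-1$, choose $r=y+y^2>1$. Then $\sigma=1+y$, and the bound equals $1+1/(y^2+2y)$.

For a deterministic policy with $w<\varphi-1$, take $\sigma=\varphi$ and let $J$ be the set of goods it ships from the FDC in stage 2. For all but $R/\varepsilon$ indices $j$, it pays at least $\varphi$ if $j\notin J$ and at least $1+\varphi=\varphi^2$ if $j\in J$. The planner's corresponding terms are $1$ and $\varphi$. The same limits give $R\ge\varphi$. ∎

## 5. Conclusion

The randomized time-invariant guarantee of CCCZ cannot be improved at all. Their single-FDC time-varying guarantee can be, and a one-period problem gives the exact limit for deterministic policies. Little complexity is needed to reach these limits: one constant price is optimal among deterministic rules, and one random markup comes close to the best randomized rule.

Two questions remain open here. We do not determine the exact randomized ratio under time-varying costs, nor whether $\Psi$ or $\bar\Psi$ is the right leading term when $\Xi$ is small. For several FDCs, we also do not close the gap when $\Xi$ is comparable to $\Psi$ or larger.

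## References

- Alon N, Azar Y, Gutner S (2005) Admission control to minimize rejections and online set cover with repetitions. *Proc. SPAA*. arXiv:0803.2842.
- Amil A, Makhdoumi A, Wei Y (2025) Multi-item order fulfillment revisited: LP formulation and prophet inequality. *Management Science*.
- Awerbuch B, Bartal Y, Fiat A, Rosén A (1994) Competitive non-preemptive call control. *Proc. SODA*, 312–320.
- Bartal Y, Fiat A, Leonardi S (1996) Lower bounds for on-line graph problems with application to on-line circuit and optical routing. *Proc. STOC*.
- Blackwell D (1956) An analog of the minimax theorem for vector payoffs. *Pacific J. Math.* 6:1–8.
- Blum A, Kalai A, Kleinberg J (2001) Admission control to minimize rejections. *Proc. WADS*, 155–164.
- Chen X, Chen Y, Chen Z, Zhou Y (2026) Optimal and order-optimal gated priority-based greedy policies for two-layer multi-item order fulfillment. arXiv:2605.25888.
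- Ehrenfeucht A, Mycielski J (1979) Positional strategies for mean payoff games. *Internat. J. Game Theory* 8:109–113.
- Halldórsson MM, Iwama K, Miyazaki S, Taketomi S (2002) Online independent sets. *Theoret. Comput. Sci.* 289:953–962.
- Jasin S, Sinha A (2015) An LP-based correlated rounding scheme for multi-item ecommerce order fulfillment. *Operations Research* 63(6).
- Ling Z, Jiang J, Xin L (2026) Online order fulfillment with replenishment. arXiv:2603.04065.
- Ma W (2023) Order-optimal correlated rounding for fulfilling multi-item e-commerce orders. *Manufacturing & Service Operations Management*. arXiv:2207.04774.
- Zhao Y, Wang X, Xin L (2025) Multi-item online order fulfillment in a two-layer network. *Operations Research* 73(5):2297–2305.

## Electronic Companion: Omitted Proofs

### EC.1 Proof of Proposition 1

Concavity of the square root gives $\gamma_d\le\sqrt{2d}$, so $\Psi\le\bar\Psi$. Put $z=f/\sqrt{af_0}$, and let $d$ be the smallest minimizer of $\frac d{d-1}z+\gamma_d$. If $d=2$, then $\Psi=\bar\Psi$.

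If $d\ge3$, comparison with $d-1$ gives
$$z>(d-1)(d-2)(\gamma_d-\gamma_{d-1})=(d-1)\big(2\sqrt{d-1}-\gamma_d\big).$$
The right side equals $2\sum_{m=1}^{d-1}(\sqrt{d-1}-\sqrt m)\ge2(\sqrt2-1)$, which proves the second statement. The same bound on $z$ gives
$$\frac{\bar\Psi}\Psi-1\le\frac{\sqrt{2d}-\gamma_d}{\frac d{d-1}z+\gamma_d}\le\frac{\sqrt{2d}-\gamma_d}{2d\sqrt{d-1}-(d-1)\gamma_d}.$$
For $d=3,\dots,9$, the last expression is below 0.0097, 0.0116, 0.0116, 0.0111, 0.0104, 0.0098 and 0.0091, respectively.

That expression is decreasing in $\gamma_d$. Induction on $n$, using $(2n+1)^2\ge4n(n+1)$, shows that $\sum_{m=1}^n\sqrt m\ge\frac23n\sqrt{n+1}$. Hence $\gamma_d\ge\frac43\sqrt d$, and the expression is at most
$$\frac{\sqrt2-4/3}{2\sqrt{d(d-1)}-\frac43(d-1)}.$$
This bound decreases in $d$ and is below 0.012 at $d=10$. ∎

### EC.2 Proof of Theorem 6

**Lower bound.** Let $(R,\lambda)$ be admissible with $R<b/a$. We show that $R\ge R_\circ$ using three families of tests, all with $c_1\equiv a$.

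First take $s$ in-stock units with $c_0=c\in(Ra,b]$, and set $Y=U\setminus X$. Then (3) implies
$$|X|(a+\lambda-Rc)+(s-|X|)(c-Ra)\le R(f_0+f_1).$$
If $a+\lambda>R^2a$, both coefficients are positive for $c$ near $Ra$, and the inequality fails for large $s$. So $\lambda\le(R^2-1)a$.

Next take $s$ out-of-stock units with $c_0=b$, and set $Y=U$. Letting $s\to\infty$ gives $\lambda\ge b-Ra$, and hence (4).

Finally take one out-of-stock unit and $s$ in-stock units, all with $c_0=b$. Every response costs at least $f_0+b+\min\{f_1+sa,sb\}$, so $Y=U$ gives (5).

**Upper bound.** Let $R=\max\{R_\circ,\varphi\}$ and $\lambda=(R^2-1)a$. Then (4) and (5) hold. We give a valid response to every test.

*Case 1: $M=\emptyset$.* Write $C=P+Q$, where $P$ is the FDC cost and $Q$ is the RDC cost. Both are nonnegative and submodular. Choose $X$ to minimize $RP+Q$. One of $\emptyset$, $U$ and $\{u:c_0(u)>Rc_1(u)\}$ is a minimizer.

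Comparing $X$ with $X\cap Y$ and with $X\cup Y$, and then using submodularity, gives
$$R\big(P(X)-P(X\cap Y)\big)\le Q(X\cap Y)-Q(X)\le Q(Y)-Q(X\cup Y),$$
$$Q(X)-Q(X\cup Y)\le R\big(P(X\cup Y)-P(X)\big)\le R\big(P(Y)-P(X\cap Y)\big).$$
Since $a|X\setminus Y|\le P(X)-P(X\cap Y)$, the left side of (3) is at most
$$P(X\cap Y)+R^2\big(P(X)-P(X\cap Y)\big)+Q(X)\le R\,C(Y)-(R-1)\big(P(X\cap Y)+Q(X\cup Y)\big).$$

*Case 2: $M\ne\emptyset$.* Let $H=\{u\notin M:c_0(u)>Rc_1(u)\}$, $s=|H|$ and $G=c_0(H)-Rc_1(H)$. Then $0\le G\le s(b-Ra)$. Let $\beta=b-Ra-\lambda$, which is nonpositive by (4).

For $X\in\{\emptyset,H\}$, split the left side of (3) minus its right side into fixed costs and contributions of single units.

- A unit outside $H$ contributes at most 0, and at most $\beta$ if it lies in $M\cap Y$.
- If $X=\emptyset$, a unit of $H$ contributes $c_0(u)-Rc_1(u)$ when it is in $Y$, and at most 0 otherwise.
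- If $X=H$, a unit of $H$ contributes at most $-(R-1)a$ when it is in $Y$, and at most $-R(c_0(u)-Rc_1(u))$ otherwise.

Adding the fixed costs gives the following upper bounds on the difference.

| | $Y=\emptyset$ | $\emptyset\ne Y\ne U$ | $Y=U$ |
|---|---|---|---|
| $X=\emptyset$ | $0$ | $G-(R-1)f_0-Rf_1$ | $f_0-Rf_1+\beta+G$ |
| $X=H$ | $f_1-(R-1)f_0-RG$ | $0$ | $f_0-Rf_1+\beta+f_1-(R-1)sa$ |

If the first row is nonpositive, choose $X=\emptyset$. Otherwise choose $X=H$. In that case $f_0+G>Rf_1$, so
$$(R-1)f_0+RG\ge(R-1)Rf_1\ge f_1,$$
because $R\ge\varphi$. This handles $Y=\emptyset$. For $Y=U$, rewrite (5) as
$$f_0-Rf_1+\beta+\min\{f_1-(R-1)sa,\ s(b-Ra)\}\le0.$$
If the middle entry of the first row is positive, then $s(b-Ra)\ge G>f_1$. If its last entry is positive, the second term of the minimum cannot satisfy this inequality. In both cases the first term is the minimum, so the last entry of the second row is nonpositive. ∎

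### EC.3 Proof of Proposition 3

Let $\theta=\lceil\sqrt{f_0/a}\,\rceil$, and note that $D\le\sqrt{f_0/a}\le\theta$.

**Lower bound.** Theorem 6 gives the bound $b/a$. Now let $(R,\lambda)$ be admissible with $R<D$, and set all variable costs to $a$. The test with one out-of-stock unit gives $f_0\le\lambda+R(f_1+a)$.

In the test with $\theta$ in-stock units, any response $X\ne U$ costs at least $f_0+\theta a\ge D(f_1+\theta a)>R\,C(U)$. Thus $X=U$, and $Y=\emptyset$ gives $\lambda\le R(\sqrt{af_0}+a)$. Since $Ra\le\sqrt{af_0}$, we obtain $f_0\le(R+2)(f_1+\sqrt{af_0})$. Hence $R\ge D-2$.

**Upper bound.** If $f_0\le f_1$, using only the RDC is $(b/a)$-competitive. Otherwise take $R=\max\{b/a,D+3\}$ and $\lambda=D\sqrt{af_0}=f_0-Df_1$. The variable cost of any plan is at most $R$ times that of any other.

If $M\ne\emptyset$, choose $X=\emptyset$. Then (3) holds for $Y\ne U$ because $f_0\le Rf_0$, and for $Y=U$ because $f_0-\lambda\le Rf_1$.

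If $M=\emptyset$, let $X$ be any $\min\{|U|,\theta\}$ units. For $Y\ne U$, (3) follows from $f_0+f_1+\lambda\theta\le(D+3)f_0$. For $Y=U$, it is immediate if $X=U$. Otherwise it follows from
$$C(X)\le f_0+f_1+c_1(X)+R\,c_1(U\setminus X)$$
and $f_0\le D(f_1+\theta a)\le(R-1)(f_1+c_1(X))$. ∎
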